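# Stable adjoint variables in infinite-horizon control: a short proof of the transversality condition

Claude

*Autonomous unpublished manuscript*

*Abstract.* Consider a free-endpoint problem on the half-line, with data Lipschitz in the state and uniformly small payoff tails. Khlopin [1, Proposition 3] stated that if the adjoint variable is stable for the state–adjoint system, then for any $\tau_n\to\infty$ every optimal pair has a multiplier with $\liminf|\psi(\tau_n)|=0$. We prove this from Ekeland's principle, the finite-horizon maximum principle and Fatou's lemma, without generalized controls and without the convexity assumed in [1]. The companion statement [1, Proposition 2] assumes stability only among extremals. We show that it is false for Lipschitz data, and prove a weaker form under additional assumptions.

**Definitions and notation.** Let $\mathbf T=[0,\infty)$, and let $P$ be a nonempty compact subset of a Euclidean space. A control is a measurable map $u:\mathbf T\to P$; controls equal a.e. are identified. Continuous functions carry the topology of locally uniform convergence. Controls carry the weak-* topology used in [1]. The main proof needs only that $\operatorname{meas}\{u_n\ne u\}\to0$ implies $u_n\to u$.

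For a $K$-Lipschitz function $h$ on $\mathbb R^m$, Clarke's gradient $\partial h(x)$ is the nonempty compact convex set with support function
$$h^\circ(x;v)=\limsup_{y\to x,\ s\downarrow0}\frac{h(y+sv)-h(y)}{s}.$$
This quantity is upper semicontinuous in $x$, subadditive in $h$, and at most $K|v|$ in modulus [7, §2.1].

**The control system.** Consider
$$\dot x=f(t,x,u),\qquad x(0)=0,\qquad x\in\mathbb R^m. \tag{1}$$

*Condition I.* The map $f(t,x,p)$ is measurable in $t$, continuous in $(x,p)$, and $L(t)$-Lipschitz in $x$, where $L\in L^1_{loc}(\mathbf T)$. Every control $u$ generates a trajectory $x_u$ on $\mathbf T$.

**The control problem.** Put $J_T(u)=\int_0^Tg(t,x_u(t),u(t))\,dt$. The problem is
$$J_\infty(u)\to\max. \tag{2}$$

*Condition II.* The function $g$ has the same regularity as $f$. For some function $\omega$ with $\omega(T)\to0$, all controls satisfy $\int_T^\infty|g(t,x_u,u)|\,dt\le\omega(T)<\infty$ for all $T\in\mathbf T$.

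These are Conditions Ia–c and II of [1]. Enlarge $L$ so that the pair $(f,g)$ is $L(t)$-Lipschitz, and put $E(t)=\exp\int_0^tL$.

The function $\max_p|(f,g)(t,0,p)|$ is locally integrable. Indeed, if a control $u$ attains this maximum, the function is at most $|(f,g)(t,x_u,u)|+L|x_u|$. By Gronwall's inequality the trajectories are uniformly bounded on bounded intervals. Hence a single $N\in L^1_{loc}$ bounds $|(f,g)(t,x_u(t),p)|$ for all $u$ and $p$. Gronwall's inequality now gives, for any controls $u,w$,
$$\big|(x_u(T),J_T(u))-(x_w(T),J_T(w))\big|\le 2E(T)\int_{[0,T]\cap\{u\ne w\}}N\,dt. \tag{3}$$

For $q=(\lambda,\psi)$ let $H(t,x,p,q)=\lambda g(t,x,p)+\psi\cdot f(t,x,p)$. The relations of the maximum principle are
$$-\dot\psi(t)\in\partial_xH(t,x(t),u(t),q(t)),\qquad \lambda=\mathrm{const}\ge0,\qquad |q(0)|=1, \tag{4}$$
$$H(t,x(t),u(t),q(t))=\max_{p\in P}H(t,x(t),p,q(t)). \tag{5}$$
Let $z=(x,u,\lambda,\psi)$, with $x,\psi$ locally absolutely continuous. Call $z$ a *solution* if (1) and (4) hold a.e. on $\mathbf T$, and an *extremal* if (5) also holds a.e. The inclusion in (4) is equivalent to
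$$-\dot\psi(t)\cdot v\le H^\circ(t,x(t),u(t),q(t);v)\qquad\text{for all }v\in\mathbb Q^m, \tag{6}$$
where $H^\circ$ is taken with respect to $x$.

The function $H^\circ$ is jointly measurable, because its upper limit can be taken over rational $y,s$. It is $L(t)|v|$-Lipschitz in $q$, and hence upper semicontinuous in $(x,q)$ **for fixed $(t,p)$**. Along a given pair $(x,u)$, (4) is a Lipschitz inclusion of linear growth with compact convex values. Its solutions therefore extend to all of $\mathbf T$ [11, Theorem 5.2].

**The maximum principle.** We use two classical results.

*Ekeland's principle* [10]. Let $F$ be continuous on a complete metric space with metric $d$, let $\varepsilon>0$, and let $F(y^*)\ge\sup F-\varepsilon^2$. Then some $y$ with $d(y,y^*)\le\varepsilon$ maximizes $F-\varepsilon d(\cdot,y)$.

*Clarke's maximum principle with a free endpoint* ([7, §5.2], [8, Theorem 22.26]). Let $f$ and $\tilde g$ be Lebesgue×Borel measurable in $(t,p)$ and Lipschitz in $x$, with a constant integrable on $[0,\tau]$. Let $U(t)\subset P$ have a Lebesgue×Borel measurable graph. Suppose that $u$ maximizes $\int_0^\tau\tilde g(t,x_u,u)\,dt$ subject to (1) and $u(t)\in U(t)$. Put $\tilde H=\tilde g+\psi\cdot f$. Then there is an absolutely continuous $\psi$ with $\psi(\tau)=0$ such that, a.e. along $(x_u,u)$, we have $-\dot\psi\in\partial_x\tilde H$ and $u(t)$ maximizes $\tilde H$ over $U(t)$.

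**Proposition A.** *Assume I and II. Let $(x^*,u^*)$ be optimal and let $\tau_n\to\infty$. Then, along a subsequence, there are solutions $z_n=(x_n,u_n,\lambda_n,\psi_n)$ with $\psi_n(\tau_n)=0$ that converge to an extremal $(x^*,u^*,\lambda,\psi)$.*

*Proof. Step 1: the approximations.* By II and optimality, $J_{\tau_n}(u^*)\ge\sup J_{\tau_n}-2\omega(\tau_n)$. Pass to a subsequence with $2\omega(\tau_n)\le4^{-n}$.

Give the controls on $[0,\tau_n]$ the metric $d(u,w)=\operatorname{meas}\{u\ne w\}$. It is complete: if $\sum d(w_k,w_{k+1})<\infty$, then $w_k(t)$ is eventually constant for a.e. $t$. By (3), $J_{\tau_n}$ is continuous. Ekeland's principle gives a control $u_n$ with $d(u_n,u^*)\le2^{-n}$ that is optimal on $[0,\tau_n]$ for the integrand
$$\tilde g(t,x,p)=g(t,x,p)-2^{-n}\mathbf 1_{\{p\ne u_n(t)\}}.$$
Put $u_n=u^*$ after $\tau_n$, and let $x_n=x_{u_n}$.

Apply Clarke's theorem, and rescale the multiplier so that $q_n=(\lambda_n,\psi_n)$ has $|q_n(0)|=1$. The penalty does not depend on $x$, so (4) holds on $[0,\tau_n]$. Also $\psi_n(\tau_n)=0$, and a.e. on this interval
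$$H(t,x_n,p,q_n)\le H(t,x_n,u_n,q_n)+2^{-n}\qquad\text{for all }p\in P. \tag{7}$$
Continue $\psi_n$ by (4) to obtain a solution $z_n$.

*Step 2: the limit.* By (3), $x_n\to x^*$. By (4), $|\dot q_n|\le L|q_n|$, so $|q_n|\le E$ and $|\dot q_n|\le LE$. By the Arzelà–Ascoli theorem, a subsequence of $q_n$ converges to a locally absolutely continuous $q=(\lambda,\psi)$ with $\lambda\ge0$ and $|q(0)|=1$.

Since $\sum\operatorname{meas}\{u_n\ne u^*\}<\infty$, for a.e. $t$ we have
$$u_n(t)=u^*(t)\quad\text{for all large }n.$$
So (7) passes to the limit pointwise and gives (5). For the same reason, semicontinuity of $H^\circ$ at the fixed value $p=u^*(t)$ is enough to apply Fatou's lemma, with majorant $LE|v|$. For every bounded interval $\Delta$,
$$-\int_\Delta\dot\psi\cdot v=-\lim_n\int_\Delta\dot\psi_n\cdot v\le\limsup_n\int_\Delta H^\circ(t,x_n,u_n,q_n;v)\le\int_\Delta H^\circ(t,x^*,u^*,q;v). \tag{8}$$
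As $\Delta$ is arbitrary, (6) holds a.e. $\square$

**Transversality conditions.** Following [1], call a solution $z^0$ *stable* if it has a neighbourhood $\Upsilon$ with the following property. For every $\varepsilon>0$ there are $\delta>0$ and $t\in\mathbf T$ such that each solution $z\in\Upsilon$ with
$$|x(t)-x^0(t)|<\delta,\qquad|\lambda-\lambda^0|<\delta,\qquad|\psi(t)-\psi^0(t)|<\delta \tag{9}$$
satisfies $|\psi-\psi^0|<\varepsilon$ on $[t,\infty)$. Admitting also $x(0)\ne0$ here would only strengthen the hypothesis below.

*Condition V.* Every extremal $(x^0,u^0,\lambda^0,\psi^0)$ with an optimal trajectory has a neighbourhood in which all solutions of the form $(x^0,u^0,\lambda,\psi)$ are stable.

The main result contains [1, Proposition 3].

**Theorem B.** *Assume I and II, and let $(x^*,u^*)$ be optimal. Assume V, or merely that all extremals of the form $(x^*,u^*,\lambda,\psi)$ are stable. Then for every sequence $\tau_n\to\infty$ there is an extremal $(x^*,u^*,\lambda,\psi)$ with*
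$$\liminf_{n\to\infty}|\psi(\tau_n)|=0. \tag{10}$$

*Proof.* Take $z_n\to z$ from Proposition A. Given $\varepsilon>0$, take $\Upsilon,\delta,t$ from the stability of $z$. For large $n$, the solution $z_n$ lies in $\Upsilon$, is $\delta$-close to $z$ at time $t$, and has $\tau_n\ge t$. Hence, along the subsequence, $|\psi(\tau_n)|=|\psi(\tau_n)-\psi_n(\tau_n)|<\varepsilon$. $\square$

*Condition V′.* For every extremal with an optimal trajectory there are a neighbourhood $\Upsilon$ and a function $\omega_1$, vanishing at infinity, such that all solutions in $\Upsilon$ satisfy $\limsup_{t\to\infty}|\psi(t)-\psi(s)|\le\omega_1(s)$ for all $s$.

**Corollary C** ([1, Corollary 5]). *Under I, II and V′, every optimal pair has an extremal with $\psi(t)\to0$ as $t\to\infty$. This extremal is a limit of solutions with $\psi_n(\tau_n)=0$, for some $\tau_n\to\infty$.*

*Proof.* By Cauchy's criterion, $\psi(\infty)$ exists for each solution in $\Upsilon$, and $|\psi(\infty)-\psi(s)|\le\omega_1(s)$. For $s\ge t$, two such solutions therefore satisfy
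$$|\psi(s)-\psi^0(s)|\le|\psi(t)-\psi^0(t)|+2\omega_1(t)+2\omega_1(s).$$
This gives stability. For the extremal constructed in Theorem B, (10) then forces $\psi(\infty)=0$. $\square$

As [1, 4] explain, selecting $\psi$ as a limit of adjoint arcs that vanish at finite times is Seierstad's idea [12]. Penalized problems on growing horizons were used by Aseev and Kryazhimskiy [13]. The metric $d$ and the approximate condition (7) come from Ekeland [10], and their use with nonsmooth data comes from Clarke [9].

The closest earlier proofs are Khlopin's. For Lipschitz data, the argument of [1] was shortened in [2, Proposition 3] and [3, Proposition 2]. Those proofs still need a compact space of measure-valued controls, a relaxation theorem, a maximum principle for such controls, and upper semicontinuity of the adjoint inclusion in the control. The last property can fail under I and II, as Example E shows. In [5] generalized controls are already replaced by Ekeland's principle, but the data must be smooth and the metric is constructed from the Hamiltonian flow in a separate appendix.

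The simplification here is that $u_n(t)$ eventually *equals* $u^*(t)$, so no limit is taken in the control variable and none of these constructions is needed. The rest of the note is not used in Theorem B.

One could also read V as ordinary Lyapunov stability with the control held fixed. For smooth data, this form of stability is treated in [2, 4] by constructing a special weight in the penalty. It is enough instead to vary the control only on a bounded interval, a restriction also used in [6].

Call a solution $z^0=(x^*,u^*,\lambda^0,\psi^0)$ *$u^*$-stable* if for every $t$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Whenever $(x,\lambda,\psi)$, with $0\le\lambda\le1$, obeys the state equation and the adjoint inclusion on $[t,\infty)$ with control $u^*$, (9) implies $|\psi-\psi^0|<\varepsilon$ on $[t,\infty)$.

**Proposition D.** *Assume I and II, and let $(x^*,u^*)$ be optimal. Suppose that each extremal along $(x^*,u^*)$ has a neighbourhood in which all solutions along $(x^*,u^*)$ are $u^*$-stable. Then the conclusion of Theorem B holds.*

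*Proof.* Fix $k\in\mathbb N$. Run the proof of Proposition A on the closed set of controls equal to $u^*$ after time $k$, taking $U(t)=\{u^*(t)\}$ for $t>k$ in Clarke's theorem. This gives a solution $z^k=(x^*,u^*,\lambda^k,\psi^k)$ that satisfies (5) on $[0,k]$. It is a limit of solutions that use $u^*$ after time $k$ and have $\psi_n(\tau_n)=0$.

By Step 2, a subsequence of $z^k$ converges to an extremal $z=(x^*,u^*,\lambda,\psi)$. For large $k$ in this subsequence, $z^k$ is $u^*$-stable, and its stability at time $k$ gives $\liminf_n|\psi^k(\tau_n)|=0$. Stability of $z$ at time $0$ gives $\sup_{\mathbf T}|\psi^k-\psi|\to0$. Together these give (10). $\square$

It remains to discuss [1, Proposition 2], which uses two further conditions.

*Condition III.* The sets $\{(r,f(t,x,p)):p\in P,\ r\le g(t,x,p)\}$ are convex.

*Condition IV.* Every extremal with an optimal trajectory is stable among extremals. That is, in the definition of stability $z$ ranges only over the extremals in $\Upsilon$.

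That proposition asserts that, under I–IV, some extremal with an optimal trajectory satisfies (10). With $\partial_x$ and $\lambda\ge0$ understood as in Clarke's theorem, on which [1] relies, this is false.

**Example E.** Let $m=1$ and $p=(a,b)\in[-\frac12,\frac12]\times[0,1]$. Let $f=a$ for $t\le1$ and $f=0$ for $t>1$. With $0/0=0$, put
$$g=\begin{cases}0,&t\le1,\\[2pt] x+\dfrac{b|x|}{b+|x|}-b^2,&1<t\le2,\\[6pt] -2\min\{x^2,t^{-2}\},&t>2.\end{cases}$$
The function $g$ is $2$-Lipschitz in $x$ and concave in $p$, and $|g|\le2t^{-2}$ for $t>2$. So I–III hold.

Write $\xi=x(1)$, so that $|\xi|\le\frac12$. If $\xi\ne0$, the fraction is less than $|\xi|$ and $\int_2^\infty\min\{\xi^2,t^{-2}\}\,dt\ge|\xi|$, so $J_\infty<0$. If $\xi=0$, then $J_\infty=-\int_1^2b^2\,dt$. Thus the optimal trajectories are exactly those with $\xi=0$.

Consider an extremal with $|\xi|<\frac1{16}$. On $[0,1]$ its adjoint is constant, and a nonzero value would force $a\equiv\frac12$ or $a\equiv-\frac12$. Hence $\psi=0$ there and $\lambda=1$. There are two cases.

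- If $\xi=0$, then (5) gives $b=0$ on $(1,2]$. So $\psi$ is the function $\psi^0$ equal to $0$ on $[0,1]$, to $1-t$ on $[1,2]$, and to $-1$ afterwards.
- If $\xi\ne0$, put $\sigma=|\xi|/(b+|\xi|)$. On $(1,2]$ the maximizing $b$ is unique and satisfies $\sigma^2=2b$. Then $\sigma^3=2b\sigma\le2|\xi|<\frac18$. Since $\psi(2)=-1-(1-\sigma)^2\operatorname{sgn}\xi$, we get $|\psi(2)+1|>\frac14$.

So every extremal in the open set $\{|x(1)|<\frac1{16},\ |\psi(2)+1|<\frac14\}$ has $\psi=\psi^0$, and IV holds. Yet every extremal with an optimal trajectory has $\psi=-1$ on $[2,\infty)$, so (10) fails.

This neighbourhood places no restriction on the control. The argument is unchanged if measure-valued controls, or initial states with $|x(0)|<\frac1{16}$, are admitted in IV.

The example also locates the gap. As $\xi\downarrow0$ we have $b\to0$ and $\psi(2)\to-2$, so a limit of extremals need not satisfy (4).

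The argument of [1] does prove a weaker statement once the missing semicontinuity is assumed. We record it for completeness and claim no simplification of it. A *generalized extremal* has a measurable family $\eta_t$ of probability measures on $P$ in place of $u$. It satisfies (1), (5) and (6), with the values of $f,H,H^\circ$ at $u(t)$ replaced by their $\eta_t$-averages.

**Proposition F.** *Assume I–III, and assume IV for generalized extremals. Suppose also that $H^\circ$ is jointly upper semicontinuous in $(x,p,q)$, as it is when $f_x,g_x$ are continuous in $(x,p)$. Then for every $\tau_n\to\infty$ some generalized extremal with an optimal trajectory satisfies (10).*

*Proof.* We use two standard facts.

(a) Every sequence of controls $u_n$ has a subsequence converging weak-* to some $\eta$, with the following property [14]. Let $y_n\to y$ uniformly on a bounded interval $\Delta$. Let $c(t,y,p)$ be jointly measurable, upper semicontinuous in $(y,p)$, and integrably bounded on bounded sets. Then
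$$\limsup_n\int_\Delta c(t,y_n,u_n)\,dt\le\int_\Delta\int_Pc(t,y,p)\,\eta_t(dp)\,dt.$$

(b) Under III, each $J_T$ with $T<\infty$ attains its maximum. Moreover, each $\eta$ can be replaced by a control with the same trajectory and with running payoff a.e. no smaller. These are Filippov's existence and selection theorems [15, Chapters 8–9].

Let $u_n$ maximize $J_{\tau_n}$. Clarke's theorem gives (4) and (5) on $[0,\tau_n]$, with $\psi_n(\tau_n)=0$. To continue past $\tau_n$, consider the set of pairs $(f(t,x,p),-\zeta)$ such that $p$ maximizes $H$ and $\zeta\in\partial_xH(t,x,p,q)$. This set is compact, measurable in $t$ and upper semicontinuous in $(x,\psi)$, and it has linear growth. The inclusion for $(\dot x,\dot\psi)$ given by its convex hull therefore has a global solution [11, Theorem 5.2]. Carathéodory's theorem and measurable selection express the velocity as a finite convex combination of such pairs. This yields a generalized extremal $z_n$ on $\mathbf T$.

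By (a) and the Arzelà–Ascoli theorem, a subsequence converges to some $z=(x,\eta,\lambda,\psi)$. Apply (a) to the components of $\pm f$, to $H-\max_pH$, and to $H^\circ$ as in (8). This shows that $z$ is a generalized extremal.

Let $\bar u$ replace $\eta$ as in (b). For any control $u$ and any $T\le\tau_n$,
$$J_\infty(u)-\omega(\tau_n)\le J_{\tau_n}(u_n)\le J_T(u_n)+\omega(T).$$
Letting $n\to\infty$ and applying (a) to $g$ gives $J_\infty(u)\le J_T(\bar u)+\omega(T)$. Letting $T\to\infty$ shows that $x=x_{\bar u}$ is optimal. Now IV applies to $z_n\to z$, and (10) follows as in Theorem B. $\square$
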